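\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sh}{\mathsf{S}}

\title{\bf Convex Output-Feedback Synthesis for Dissipativity from Noisy Input-Output Data without a Common Storage Function}
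\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper treats output-feedback synthesis for an autoregressive system that is known only through its disturbance matrix and a noisy input-output trajectory. The goal is stability and strict dissipativity for every plant consistent with the data. The exact condition of Kristovi\'c, Joki\'c and Lazar requires one storage function for all these plants. We give a hierarchy of linear matrix inequalities in which the storage function depends on the plant. It is sufficient at every noise level, it covers their condition, and it replaces their assumptions on the data by necessary conditions. If an explicit noise-to-signal index is at most one, we prove that the synthesis problem is convex, for any number of disturbance inputs. The hierarchy is then also necessary for the existence of a linear controller, of any order and possibly time-varying. Under the same bound, a regular problem with rational coefficients is solved in time polynomial in its size, a conditioning bound and the inverse of the dissipation margin. An example shows that, within this regime, a common storage function can worsen the $H_\infty$ level by an arbitrarily large factor.
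\end{abstract}

\section{INTRODUCTION}

This paper is about controller synthesis for discrete-time linear time-invariant (LTI) systems in the autoregressive (AR) form
\begin{equation}\label{AR}
y(t)+A_1y(t-1)+\dots+A_ly(t-l)=B_0u(t)+\dots+B_lu(t-l)+B_ww(t),
\end{equation}
with measured output $y$, control input $u$ and disturbance $w$. Of the coefficients, only $B_w$ is known. The others are constrained by a recorded trajectory of $(u,y)$ and a bound on the disturbance during the recording. One controller has to make the closed loop stable and strictly dissipative for every plant that could have produced the record.

Noisy data are commonly handled with the matrix S-lemma \cite{WCM,QMI} or Petersen's lemma \cite{BDT}. Stabilization of AR systems is treated in this way in \cite{Beh}. The closest work, and our starting point, is that of Kristovi\'c, Joki\'c and Lazar \cite{KJL}. Under an invariance assumption and two rank assumptions on the data, their Theorem~IV.1 gives a linear matrix inequality (LMI) that is feasible exactly when a controller of lag $l$ and \emph{one} quadratic storage function serve all consistent plants. Their later paper \cite{KJL2} allows unknown disturbance dynamics, provided $w$ is recorded. It also uses one storage function.

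The control goal does not call for a common storage function. Dropping it raises two difficulties:
\begin{itemize}
\item[\emph{i})] the task becomes robust performance synthesis for a constant real matrix uncertainty, which is in general not convex in the Youla parameter;
\item[\emph{ii})] there is no evident bound on the controller order, and for parametric uncertainty time-varying controllers can outperform all LTI ones \cite{KPT}.
\end{itemize}
Regarding (\emph{i}), Rantzer and Megretski \cite{RM} found an exact convex parametrization for uncertainty of rank one and of any size. In \eqref{AR} this is the case of a scalar disturbance. Other methods use convex inner approximations \cite{SMK}, convex-concave iterations \cite{KK} or local nonsmooth optimization \cite{ADN}. We know of no exact convex formulation for several disturbance inputs.

We show that both difficulties disappear when a noise-to-signal index $\eta$, computed from the data and the supply rate, is at most one. For $H_\infty$ control with an energy bound on the noise and a performance output that weights all signals, this covers every level $\gamma$ up to the signal-to-noise ratio of the record (Remark~\ref{RemEta}). The contributions are as follows.
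\begin{itemize}
\item We construct a hierarchy of LMIs with a plant-dependent storage function. For every $\eta$ it is sufficient, and it certifies every controller that \cite[Theorem~IV.1]{KJL} certifies. The assumptions of \cite{KJL} on the data are replaced by necessary conditions, and the supply matrix may be singular.
\item For $\eta\le1$, some LMI of the hierarchy is feasible if and only if some linear causal controller achieves the goal. That controller may be time-varying and have infinite memory (Theorem~\ref{Main}).
\item For regular problems with $\eta\le 1$ we bound the required controller order. For rational coefficients we compute a controller in time polynomial in the problem size, a conditioning bound and the inverse margin (Theorem~\ref{Complexity}).
\item The improvement over a common quadratic storage function is unbounded, even when $\eta\le1$ (Section~\ref{SecEx}).
\end{itemize}
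We do not claim necessity for $\eta>1$. We also do not treat $H_2$ performance, the plant class of \cite{KJL2}, or nonlinear controllers (on which see \cite{SHW}).

The main new observation is a curvature property. The model error and the disturbance enter \eqref{AR} through the same matrix, and their sum can be measured. With this sum as the independent signal, the accumulated supply of each plant is quadratic in one and the same Youla parameter. For $\eta\le1$ all these quadratics are concave. Several other ingredients are borrowed. The reduction to the span of the data comes from \cite{KJL}, and the use of a measured signal as the independent variable is familiar from minimax adaptive control \cite{RanMM}. We also use finite expansions of the Youla parameter \cite{BB}, averaging over time shifts \cite{SD}, polynomial solutions of parameter-dependent LMIs \cite{Bli}, and matrix sums of squares \cite{SH}.

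\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the spectral norm of a matrix or the $\ell_2$ norm of a signal on $t\ge0$. The symbols $M^*$, $M^\dagger$ and $\im M$ stand for the conjugate transpose, the pseudo-inverse and the image. Further, $\He M=M+M^*$, and $\col$ stacks its arguments. A matrix is Schur if its spectral radius is less than one. Transfer matrices are functions of the delay variable $\xi$, so stable ones have no poles in $|\xi|\le1$.

\section{Preliminaries}
This section collects the known results used in the proofs.

\subsection{Dissipativity}
Fix a supply function
\begin{equation}\label{supply}
s(w,z)=-w^\top Qw-2w^\top Sz-z^\top Rz,\qquad Q=Q^\top,\quad R\succeq0 .
\end{equation}
Consider an LTI system with state $x$, successor state $x^+$, input $w$ and output $z$. We call $P\succ0$ a \emph{storage matrix} if
\begin{equation}\label{storage}
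(x^+)^\top Px^+-x^\top Px<s(w,z)\qquad\text{for all }(x,w)\ne0 .
\end{equation}
This is the condition for stability and strict dissipativity used in \cite{KJL}. For $s=\gamma^2|w|^2-|z|^2$, the bounded real lemma says that a storage matrix exists if and only if the state matrix is Schur and the $H_\infty$ norm is less than $\gamma$.

\subsection{S-lemma and Kalman--Yakubovich--Popov lemma}
\begin{lemma}[see \cite{PT}]\label{Slemma}
Let $f$ and $g$ be real quadratic forms, with $g$ positive somewhere. If $f(x)>0$ whenever $x\neq0$ and $g(x)\ge0$, then $f-\alpha g$ is positive definite for some $\alpha\ge0$.
\end{lemma}

\begin{lemma}[see \cite{KYP}]\label{KYPlemma}
Let $\cA$, $\cB$ and $\Pi_0=\Pi_0^\top$ be real, with $\cA$ Schur, and put $\psi(\xi)=\xi(I-\xi\cA)^{-1}\cB$. Then $\col(\psi,I)^*\,\Pi_0\col(\psi,I)\succ0$ on $|\xi|=1$ if and only if some real symmetric $P$ satisfies
\[
\Pi_0+\diag(P,0)-\begin{pmatrix}\cA&\cB\end{pmatrix}^\top P\begin{pmatrix}\cA&\cB\end{pmatrix}\succ0 .
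\]
\end{lemma}

\subsection{Matrix sums of squares}
Let $\Ball$ be the set of real matrices $\Delta$ of a given size with $\|\Delta\|\le1$. For $h\ge1$, let $\cQ_h$ be the set of finite sums
\[
\sum_i\mathsf U_i(\Delta)^\top\mathsf U_i(\Delta)+\sum_j\mathsf V_j(\Delta)^\top(I-\Delta^\top\Delta)\mathsf V_j(\Delta),
\]
where $\mathsf U_i$ and $\mathsf V_j$ are real polynomial matrices in the entries of $\Delta$, of degree at most $h$ and $h-1$ respectively. Members of $\cQ_h$ are positive semidefinite on $\Ball$. Membership is an LMI constraint: two positive semidefinite Gram matrices must satisfy the linear equations obtained by comparing coefficients.

\begin{lemma}[Scherer and Hol \cite{SH}]\label{SOS}
A real symmetric polynomial matrix that is positive definite on $\Ball$ belongs to $\cQ_h$ for some $h$.
\end{lemma}
The constraint qualification of \cite{SH} holds because $\tr(I-\Delta^\top\Delta)$ is a positive constant minus the sum of the squared entries of $\Delta$.

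\subsection{Quadratic programs with few constraints}
The next result is \cite[Theorem~1.3]{Bie}, with the feasibility test of \cite{GP} as its subroutine.
\begin{lemma}\label{QCQP}
Consider the minimization of a quadratic function subject to a fixed number of quadratic inequalities, one of them strictly convex. Suppose the coefficients are rational and the constraints are feasible. Given $0<\delta<1$, one can compute a rational point that violates each constraint by at most $\delta$ and whose value exceeds the minimum by at most $\delta$. The time is polynomial in the bit length of the data and in $\log(1/\delta)$.
\end{lemma}

\section{Problem definition}

\subsection{The plant and the controller}
In \eqref{AR}, let $y(t)\in\R^p$, $u(t)\in\R^m$, $w(t)\in\R^{m_w}$ and $l\ge1$, and let $B_w$ have full column rank. Put
\[
\chi(t)=\col\big(y(t-1),\dots,y(t-l),u(t-1),\dots,u(t-l)\big),\qquad\varphi(t)=\col(\chi(t),u(t)),
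\]
and $\Theta=(-A_1\ \cdots\ {-A_l}\ \ B_1\ \cdots\ B_l\ \ B_0)$. The plant and its performance output $z$ are
\begin{equation}\label{plant}
\begin{gathered}
y(t)=\Theta\varphi(t)+B_ww(t),\qquad \chi(t+1)=J\varphi(t)+J_yy(t),\\
z(t)=C_z\chi(t)+D_zu(t)+\tilde Dw(t).
\end{gathered}
\end{equation}
Here $J_y=\col(I_p,0)$, and $J$ is the zero-one matrix that shifts the stored samples and inserts $u(t)$. The matrices $C_z,D_z,\tilde D$ are known. We set $\hat B=J_yB_w$.

We admit every linear causal controller
\begin{equation}\label{general}
u(t)=\sum_{\tau=0}^tK_{t,\tau}\chi(\tau).
\end{equation}
The controllers of \cite{KJL} are the special case $u(t)=K\chi(t)$.

\subsection{The known data and the disturbance model}
Let $Y,X,U,W$ have as columns the values of $y,\chi,u,w$ at times $0,\dots,N-1$ of the experiment. The first three are known, and so are $\Psi=\col(X,U)$ and $X_+=J\Psi+J_yY$. As in \cite{WCM,KJL}, the unknown $W$ satisfies
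\begin{equation}\label{noise}
\Phi_{11}+\Phi_{12}W^\top+W\Phi_{12}^\top+W\Phi_{22}W^\top\succeq0
\end{equation}
for known $\Phi_{11}=\Phi_{11}^\top$, $\Phi_{12}$ and $\Phi_{22}\prec0$. The set of consistent plants is
\[
\Sigma=\{\Theta:\ Y=\Theta\Psi+B_wW\text{ for some $W$ satisfying \eqref{noise}}\}.
\]
It contains the true plant, so it is nonempty. We assume nothing about the rank of the data.

\subsection{The control problem}
We state the goal as a summed dissipation inequality, so that no form of storage function is imposed.
\begin{problem}\label{Prob}
Find a controller \eqref{general} for which there are $\epsilon_0>0$ and $c\ge0$ such that
\begin{equation}\label{goal}
c|\chi(0)|^2+\sum_{t=0}^{t_1}s(w(t),z(t))\ \ge\ \epsilon_0\sum_{t=0}^{t_1}\big(|\chi(t+1)|^2+|w(t)|^2\big)
\end{equation}
for all $\Theta\in\Sigma$, all $\chi(0)\in\im X$, all sequences $w$ and all $t_1\ge0$. Such a controller is called a \emph{solution}.
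\end{problem}
Initial states lie in $\im X$, as in \cite{KJL}. Stability is part of \eqref{goal}, since $w=0$ gives $s\le0$ and hence $\chi\in\ell_2$. Remark~\ref{RemStorage} relates the problem to storage matrices.

\subsection{Necessary conditions on the data and the supply}
Define
\[
\cD=\{\Psi g:\ X_+g\in\im X\},\qquad Q_0=-Q-\He(S\tilde D)-\tilde D^\top R\tilde D,\qquad S_0=S+\tilde D^\top R .
\]
If $Y=\Theta\Psi+B_wW$ and $\varphi(t)=\Psi g$, then \eqref{plant} gives
\begin{equation}\label{step}
\chi(t+1)=X_+g+\hat B\,(w(t)-Wg).
\end{equation}

\begin{lemma}\label{Nec}
Under any solution, all trajectories in Problem~\ref{Prob} satisfy $\varphi(t)\in\cD$ for all $t$. If a solution exists, then
\begin{itemize}
\item[\textup{(C1)}] $\im\hat B\subseteq\im X$, and for each $\chi\in\im X$ there is a $u$ with $\col(\chi,u)\in\cD$;
\item[\textup{(C2)}] $Q_0\succ0$.
\end{itemize}
\end{lemma}
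\begin{proof}
Suppose $t_1$ is the first time at which a trajectory has $\varphi(t_1)\notin\im\Psi$. Take $\varphi_\perp$ orthogonal to $\im\Psi$ with $\varphi_\perp^\top\varphi(t_1)=1$. For every $a\in\R^p$, the plant $\Theta+a\varphi_\perp^\top$ is in $\Sigma$. With the same $\chi(0)$ and $w$, it produces the same $\varphi$ and $z$ up to time $t_1$, while $y(t_1)$ changes by $a$. The left side of \eqref{goal} is then independent of $a$ and the right side is unbounded, a contradiction.

Thus $\varphi(t)\in\im\Psi$ and $\chi(t)\in\im X$ for all $t$. For $\chi(0)=0$ we have $u(0)=0$, $\chi(1)=\hat Bw(0)$ and $s(w(0),z(0))=w(0)^\top Q_0w(0)$. This gives $\im\hat B\subseteq\im X$ and, by \eqref{goal}, (C2). Now \eqref{step} shows that $\varphi(t)\in\cD$. The case $t=0$ is the second part of (C1).
\end{proof}

From here on, let (C1) and (C2) hold. Let the columns of $X_s$ be an orthonormal basis of $\im X$. By (C1), $\cD$ has a basis matrix of the form
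\[
G=\begin{pmatrix}X_s&0\\G_1&G_2\end{pmatrix},
\]
where $G_2$ may have no columns. Let $k$ be the number of columns of $G$, and take $\Ball\subset\R^{m_w\times k}$. Assumptions III.2 and III.6 of \cite{KJL} give $\im\hat B\subseteq\im X$ and $\cD=\im X\times\R^m$. They therefore imply (C1), with $G=\diag(X_s,I)$.

\subsection{The set of plants consistent with data}
We need a version of the matrix ellipsoid description \cite{QMI,BDT} for data of any rank. Put
\begin{gather*}
W_c=-\Phi_{12}\Phi_{22}^{-1},\qquad\Phi_s=\Phi_{11}-\Phi_{12}\Phi_{22}^{-1}\Phi_{12}^\top,\\
\bar\Psi=\Psi(-\Phi_{22})^{1/2},\qquad\bar Y=(Y-B_wW_c)(-\Phi_{22})^{1/2},\qquad\Theta_c=\bar Y\bar\Psi^\dagger,\\
V_0=B_w^\dagger(\bar Y-\Theta_c\bar\Psi),\qquad L_0=(\Phi_s-V_0V_0^\top)^{1/2},\qquad M=\big(G^\top(\bar\Psi\bar\Psi^\top)^\dagger G\big)^{1/2}.
\end{gather*}

\begin{lemma}\label{Set}
The matrix $L_0$ is well defined, $M\succ0$, and
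$\{\Theta G:\Theta\in\Sigma\}=\{\Theta_cG+B_wL_0\Delta M:\Delta\in\Ball\}$.
\end{lemma}
\begin{proof}
Substitute $V=(W-W_c)(-\Phi_{22})^{1/2}$. Then $\Theta\in\Sigma$ if and only if
\begin{equation}\label{V}
\bar Y=\Theta\bar\Psi+B_wV\quad\text{for some $V$ with}\quad VV^\top\preceq\Phi_s .
\end{equation}
Let $\Pi_\Psi=\bar\Psi^\dagger\bar\Psi$. Multiplying the equation by $I-\Pi_\Psi$ gives $V(I-\Pi_\Psi)=V_0$ and $\bar Y-\Theta_c\bar\Psi=B_wV_0$. Hence $V\Pi_\Psi V^\top\preceq\Phi_s-V_0V_0^\top$. As $\Sigma\neq\emptyset$, $L_0$ is well defined.

Since $\im G\subseteq\im\bar\Psi$, we have $\bar\Psi\bar\Psi^\dagger G=G$ and $M\succ0$. The matrix $O=\bar\Psi^\dagger GM^{-1}$ satisfies $O^\top O=I$, $\Pi_\Psi O=O$ and $V_0O=0$. From \eqref{V} we get $\Theta G=\Theta_cG-B_wVOM$ and $VO(VO)^\top\preceq L_0^2$. The latter means that $VO=-L_0\Delta$ for some $\Delta\in\Ball$.

Conversely, for $\Delta\in\Ball$ the matrices $\Theta=\Theta_c+B_wL_0\Delta O^\top\bar\Psi^\dagger$ and $V=V_0-L_0\Delta O^\top$ satisfy \eqref{V}, and $\Theta G=\Theta_cG+B_wL_0\Delta M$.
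\end{proof}

\subsection{The data-driven realization}
Write $\varphi\in\cD$ as $\varphi=G\zeta$ with $\zeta=\col(x,\nu)$, so that $\chi=X_sx$ and $u=G_1x+G_2\nu$. By \eqref{step} and (C1), the next state lies in $\im X$ for every consistent plant and every $w$. With $C_0=(C_z\ \ D_z)G$, define
\begin{gather*}
\begin{pmatrix}A&B\end{pmatrix}=X_s^\top\big((J+J_y\Theta_c)G+\hat BQ_0^{-1}S_0C_0\big),\qquad E=X_s^\top\hat BQ_0^{-1/2},\qquad L=Q_0^{1/2}L_0,\\
C=(R+S_0^\top Q_0^{-1}S_0)^{1/2}C_0,\qquad\hat w=Q_0^{1/2}w-Q_0^{-1/2}S_0C_0\zeta .
\end{gather*}
By Lemma~\ref{Set} and completion of the square in \eqref{supply}, the consistent plants and the supply become
\begin{equation}\label{reduced}
x^+=Ax+B\nu+Ev,\qquad v=L\Delta M\zeta+\hat w,\qquad s=|\hat w|^2-|C\zeta|^2,\qquad\Delta\in\Ball .
\end{equation}
Since $\zeta(t)$ is fixed before $w(t)$ acts, $\hat w$ may be regarded as the free disturbance. For $\Delta=0$ and $\hat w=0$, inequality \eqref{goal} gives $x\in\ell_2$ from every initial state. So a third necessary condition is
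\begin{itemize}
\item[(C3)] the pair $(A,B)$ is stabilizable.
\end{itemize}

\begin{remark}\label{RemStorage}
Let a finite-order LTI controller from $x$ to $\nu$ have an initial state that is linear in $x(0)$. Suppose its closed loop with \eqref{reduced} has a storage matrix $P_\Delta$ for each $\Delta\in\Ball$. Then it is a solution. Indeed, each $P_\Delta$ remains valid near $\Delta$, so by compactness finitely many of them cover $\Ball$ with a uniform gap in \eqref{storage}. Also, $\chi(t+1)$ is a uniformly bounded linear function of the closed-loop state and $w(t)$. Summing \eqref{storage} gives \eqref{goal}.
\end{remark}

\section{Controller synthesis}

We first define the index, the controller and the LMIs. The \emph{noise-to-signal index} $\eta$ is the least nonnegative number such that
\begin{equation}\label{eta}
\|L\|\,|M\zeta|\le\eta\,|C\zeta|
\end{equation}
for all complex $\zeta=\col(x,\nu)$ that satisfy $x=\xi(Ax+B\nu)$ for some $|\xi|=1$. If there is no such number, $\eta=\infty$. Put $\kappa=0$ if $\eta\le1$ and $\kappa=1-\eta^{-2}$ otherwise, and let
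\[
M_\kappa=\kappa\|L\|^2M^2,\qquad H_\Delta=C^\top C-(L\Delta M)^\top L\Delta M .
\]

Choose $K_0$ such that $A_0=A+BK_0$ is Schur. For a real polynomial matrix $\Lambda(\xi)=\sum_{i=1}^d\Lambda_i\xi^i$, consider the controller
\begin{equation}\label{ctrl}
\nu(t)=K_0x(t)+\sum_{i=1}^d\Lambda_iv(t-i),\qquad v(\tau)=E^\dagger\big(x(\tau+1)-Ax(\tau)-B\nu(\tau)\big)\quad(\tau\ge0),
\end{equation}
with $x=X_s^\top\chi$, $u=G_1x+G_2\nu$, and $v(\tau)=0$ for $\tau<0$. As $E$ has full column rank, this $v$ is the signal in \eqref{reduced}. The controller is LTI, and the closed loop has the state $\col(x(t),v(t-1),\dots,v(t-d))$. The transfer matrix from $v$ to $\zeta$ is $T_\Lambda=T_0+T_1\Lambda$, where
\[
T_0(\xi)=\begin{pmatrix}I\\K_0\end{pmatrix}\xi(I-\xi A_0)^{-1}E,\qquad
T_1(\xi)=\begin{pmatrix}I\\K_0\end{pmatrix}\xi(I-\xi A_0)^{-1}B+\begin{pmatrix}0\\I\end{pmatrix}.
\]

List the entries of $\Lambda_1,\dots,\Lambda_d$ in a vector $\lambda\in\R^q$, and write $T_\Lambda=T^{(0)}+\sum_{j=1}^q\lambda_jT^{(j)}$. The $T^{(j)}$ are known, stable, and zero at $\xi=0$. Fix a joint real realization
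\[
T^{(j)}(\xi)=Z_j\psi(\xi),\qquad\psi(\xi)=\xi(I-\xi\cA)^{-1}\cB,\qquad\cA\text{ Schur}.
\]
For $d=0$ take $(\cA,\cB,Z_0)=(A_0,E,\col(I,K_0))$.

The decision variables are a symmetric matrix $\Omega=(\Omega_{ij})_{i,j=0}^q$, a symmetric polynomial matrix $P(\Delta)$ of degree at most $2h$, and a scalar $\epsilon$. The following expressions are affine in them:
\begin{align*}
Z&=\sum_{j=0}^q\Omega_{0j}Z_j,\qquad
\Xi(\Delta)=\sum_{i,j=0}^q\Omega_{ij}Z_i^\top H_\Delta Z_j+\sum_{i,j=1}^q\Omega_{ij}Z_i^\top M_\kappa Z_j,\\
\Pi(\Delta)&=\begin{pmatrix}P(\Delta)-\Xi(\Delta)&-(L\Delta MZ)^\top\\-L\Delta MZ&I\end{pmatrix}
-\begin{pmatrix}\cA&\cB\end{pmatrix}^\top P(\Delta)\begin{pmatrix}\cA&\cB\end{pmatrix}.
\end{align*}
The synthesis LMI of level $(d,h)$ is
\begin{equation}\label{CS}
\Omega\succeq0,\qquad\Omega_{00}=1,\qquad\epsilon>0,\qquad\Pi-\epsilon I\in\cQ_h .
\end{equation}
A feasible point \emph{yields} the controller \eqref{ctrl} with $\lambda_j=\Omega_{0j}$.

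\begin{theorem}\label{Main}
If one of \textup{(C1)--(C3)} fails, Problem~\ref{Prob} has no solution. Suppose they hold, and let $K_0$ be any gain with $A+BK_0$ Schur.
\begin{itemize}
\item[a)] For every $\eta$, each feasible point of \eqref{CS} yields a solution. Its closed loop has a storage matrix $P_\Delta$ for every $\Delta\in\Ball$.
\item[b)] For every $\eta$, if the closed loops of a static gain $\nu=Kx$ have a common storage matrix, then $A+BK$ is Schur, and \eqref{CS} is feasible with $K_0=K$, $d=0$ and $h=1$. In particular, this applies to every controller given by \cite[Theorem~IV.1]{KJL}.
\item[c)] If $\eta\le1$, the following statements are equivalent:
\begin{itemize}
\item[i)] some linear causal controller \eqref{general} solves Problem~\ref{Prob};
\item[ii)] the LMI \eqref{CS} is feasible for some $d$ and $h$.
\end{itemize}
Moreover, for each $d$ the set of $\lambda$ for which \eqref{ctrl} is a solution is then convex, and every point of it is yielded by \eqref{CS} for some $h$.
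\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Main}]
The necessity of (C1)--(C3) was shown above. For a complex matrix $T$, define
\[
F(T,\Delta)=(I-L\Delta MT)^*(I-L\Delta MT)-(CT)^*CT=I-\He(L\Delta MT)-T^*H_\Delta T .
\]

\emph{Step 1: concavity.} Let $|\xi|=1$ and $\Delta\in\Ball$. Every $\zeta=\col(x,\nu)\in\im T_1(\xi)$ satisfies $x=\xi(Ax+B\nu)$. By \eqref{eta} and the choice of $\kappa$,
\[
\zeta^*(H_\Delta+M_\kappa)\zeta\ \ge\ |C\zeta|^2-(1-\kappa)\|L\|^2|M\zeta|^2\ \ge\ 0 .
\]
Therefore
\begin{equation}\label{curv}
T_1(\xi)^*(H_\Delta+M_\kappa)T_1(\xi)\succeq0 .
\end{equation}
If $\eta\le1$, then $M_\kappa=0$. In that case $v^*F(T_0(\xi)+T_1(\xi)\Lambda,\Delta)v$ is a concave function of the complex matrix $\Lambda$, for every vector $v$.

\emph{Step 2: the meaning of the LMI.} We claim that $\Lambda$ is yielded by \eqref{CS} for some $h$ if and only if
\begin{equation}\label{FDI}
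F(T_\Lambda,\Delta)\succ(T_1\Lambda)^*M_\kappa T_1\Lambda\qquad\text{for all }|\xi|=1,\ \Delta\in\Ball .
\end{equation}
Let $\Omega\succeq0$ have first column $\col(1,\lambda)$. By a Schur complement,
\[
\Omega=\col(1,\lambda)\col(1,\lambda)^\top+\sum_r\col(0,\lambda^{[r]})\col(0,\lambda^{[r]})^\top
\]
for some real vectors $\lambda^{[r]}$. Let $\Lambda^{[r]}$ be the corresponding polynomial matrices. Since $\cA\psi+\cB=\xi^{-1}\psi$, the terms in $P$ cancel on $|\xi|=1$, and
\begin{equation}\label{identity}
\begin{split}
\col(\psi,I)^*\,\Pi(\Delta)\col(\psi,I)={}&F(T_\Lambda,\Delta)-(T_1\Lambda)^*M_\kappa T_1\Lambda\\
&-\sum_r(T_1\Lambda^{[r]})^*(H_\Delta+M_\kappa)T_1\Lambda^{[r]} .
\end{split}
\end{equation}
Under \eqref{CS} the left side is positive definite. The last sum is positive semidefinite by \eqref{curv}, so \eqref{FDI} follows.

Conversely, assume \eqref{FDI} and take $\Omega=\col(1,\lambda)\col(1,\lambda)^\top$. By \eqref{identity} and Lemma~\ref{KYPlemma}, each $\Delta\in\Ball$ admits a matrix $P$ with $\Pi(\Delta)\succ0$. The same $P$ works near $\Delta$. As $\Pi$ is affine in $P$, a partition of unity gives a continuous $P(\Delta)$ with $\Pi\succ0$ on the compact set $\Ball$. By the Weierstrass theorem, $P(\Delta)$ can be taken polynomial. Then $\Pi-\epsilon I\succ0$ on $\Ball$ for small $\epsilon>0$, and Lemma~\ref{SOS} gives \eqref{CS} for large $h$.

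\emph{Step 3: proof of a).} By \eqref{FDI}, $F(T_\Lambda,\Delta)\succ0$ on the unit circle for all $\Delta\in\Ball$. Hence $\det(I-\tau L\Delta MT_\Lambda(\xi))\neq0$ for $|\xi|=1$ and $0\le\tau\le1$. By the argument principle, the number of zeros in the unit disc does not depend on $\tau$, so it is zero.

Let $(A_\Lambda,B_\Lambda,C_\Lambda)$ be the realization of $T_\Lambda$ in the closed-loop state. The matrix $A_\Lambda$ is block triangular, with diagonal blocks $A_0$ and a nilpotent matrix, so it is Schur. The identity
\[
\det\big(I-\xi(A_\Lambda+B_\Lambda L\Delta MC_\Lambda)\big)=\det(I-\xi A_\Lambda)\,\det\big(I-L\Delta MT_\Lambda(\xi)\big)
\]
shows that the closed loop with input $\hat w$ has a Schur state matrix. Its transfer matrix to $C\zeta$ is $CT_\Lambda(I-L\Delta MT_\Lambda)^{-1}$, whose $H_\infty$ norm is less than one because $F\succ0$. The bounded real lemma gives a storage matrix for $|\hat w|^2-|C\zeta|^2=s$. Passing from the state and $\hat w$ to the state and $w$ is an invertible linear substitution, so \eqref{storage} holds. Remark~\ref{RemStorage} completes a).

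\emph{Step 4: proof of b).} Let $P$ be the common storage matrix. Inequality \eqref{storage} with $\Delta=0$ and $\hat w=0$ shows that $A_0=A+BK$ is Schur. With $\zeta=\col(I,K)x$, consider the real quadratic form
\[
f(x,v,b)=x^\top Px-(A_0x+Ev)^\top P(A_0x+Ev)+|v-Lb|^2-|C\zeta|^2 .
\]
Every real $b$ with $|b|\le|M\zeta|$ equals $\Delta M\zeta$ for some $\Delta\in\Ball$. So $f>0$ at all nonzero points with $|b|\le|M\zeta|$. By Lemma~\ref{Slemma}, there are $\alpha\ge0$ and $\epsilon>0$ such that
\[
f-\alpha(|M\zeta|^2-|b|^2)-\epsilon(|x|^2+|v|^2)
\]
is a sum of squares of linear forms. Substitute $b=\Delta M\zeta$. Then $f$ becomes the quadratic form of $\Pi(\Delta)$ for $d=0$, and $|M\zeta|^2-|b|^2$ becomes $(M\zeta)^\top(I-\Delta^\top\Delta)M\zeta$. Thus $\Pi-\epsilon I\in\cQ_1$.

In c), the implication ii)$\Rightarrow$i) follows from a). For the remaining steps, let $\eta\le1$ and fix any solution \eqref{general}.

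\emph{Step 5: every solution has a margin.} Let $\chi(0)=0$ and prescribe a sequence $v$. The controller and the first equation of \eqref{reduced} determine $\zeta$ as a linear, strictly causal function of $v$ that does not involve $\Delta$. For each $\Delta$, this is the closed-loop trajectory with disturbance $\hat w=v-L\Delta M\zeta$. Lemma~\ref{Nec} ensures inductively that $\varphi(t)\in\cD$, so the recursion is well defined.

The vector $\chi(t+1)$ contains $u(t)$, so $\sum_{t\le t_1}|\varphi(t)|^2\le2\sum_{t\le t_1}|\chi(t+1)|^2$. Also, $(\zeta,v)$ is a linear function of $(\varphi,w)$ that is bounded uniformly in $\Delta$. Hence \eqref{goal} gives an $\varepsilon>0$ with
\[
\sum_{t\le t_1}\big(|v-L\Delta M\zeta|^2-|C\zeta|^2\big)\ge\varepsilon\sum_{t\le t_1}\big(|\zeta|^2+|v|^2\big).
\]
The case $\Delta=0$ shows that $v\mapsto\zeta$ is bounded on $\ell_2$. Letting $t_1\to\infty$, we obtain
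\begin{equation}\label{margin}
\|v-L\Delta M\zeta\|^2-\|C\zeta\|^2\ge\varepsilon\|v\|^2\qquad\text{for all }v\in\ell_2,\ \Delta\in\Ball .
\end{equation}
We say that a solution satisfying \eqref{margin} has \emph{margin} $\varepsilon$.

\emph{Step 6: reduction to a time-invariant controller.} The operator $\cN:v\mapsto\nu-K_0x$ is bounded and strictly causal, and $\zeta=T_0v+T_1\cN v$. Let $\cJ_\Delta(v,g)$ be the left side of \eqref{margin} at $\zeta=T_0v+T_1g$. By \eqref{curv} and Parseval's identity, $\cJ_\Delta$ is concave in $g\in\ell_2$. It is also continuous, so its superlevel sets in $g$ are convex and weakly closed. Consequently, the bounded operators $\cN'$ with
\begin{equation}\label{opset}
\cJ_\Delta(v,\cN'v)\ge\varepsilon\|v\|^2\qquad\text{for all }v\in\ell_2,\ \Delta\in\Ball
\end{equation}
form a convex set that is closed in the weak operator topology.

Let $\sh$ be the right shift on $\ell_2$, and put $\cN_j=(\sh^*)^j\cN\sh^j$. Causality gives $\cN\sh^j=\sh^j\cN_j$. Since $\sh$ is an isometry that commutes with $T_0$ and $T_1$,
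\[
\cJ_\Delta(v,\cN_jv)=\cJ_\Delta(\sh^jv,\cN\sh^jv)\ge\varepsilon\|v\|^2 .
\]
So the averages $\bar\cN_n=\frac1n\sum_{j<n}\cN_j$ satisfy \eqref{opset}. They are uniformly bounded, and a subsequence has a weak operator limit $\bar\cN$. This limit is strictly causal and satisfies \eqref{opset}. From $\sh^*\bar\cN_n\sh-\bar\cN_n=(\cN_n-\cN_0)/n$ we get $\sh^*\bar\cN\sh=\bar\cN$. Thus $\bar\cN$ is block Toeplitz. It is multiplication by a bounded analytic function $\bar\Lambda$ on the unit disc, with real coefficients and $\bar\Lambda(0)=0$.

By Parseval's identity, \eqref{opset} says that the real symmetric Toeplitz operator with symbol $F(T_{\bar\Lambda},\Delta)-\varepsilon I$ is positive semidefinite. Hence, for each $\Delta\in\Ball$,
\begin{equation}\label{symbol}
F(T_{\bar\Lambda}(\xi),\Delta)\succeq\varepsilon I\qquad\text{for almost all }|\xi|=1 .
\end{equation}

\emph{Step 7: reduction to finite memory.} Let $\beta$ be the $H_\infty$ norm of $\bar\Lambda$. Choose $\Gamma\ge1$ with
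\begin{equation}\label{Gamma}
\|L\|\|M\|,\ \ \|C\|,\ \ \|T_i(\xi)\|,\ \ \|T_i'(\xi)\|\ \le\ \Gamma\qquad(i=0,1,\ |\xi|\le1).
\end{equation}
The Fej\'er--Korovkin kernel
\[
\rho_d(\theta)=\frac1{\pi(d+2)}\Big|\sum_{t=0}^d\sin\frac{\pi(t+1)}{d+2}\,e^{\mathrm it\theta}\Big|^2
\]
is even and nonnegative. Over one period, $\int\rho_d\,d\theta=1$ and $\int\rho_d\cos\theta\,d\theta=\cos\frac\pi{d+2}$. By the Cauchy--Schwarz inequality,
\[
\int|1-e^{\mathrm i\theta}|\,\rho_d(\theta)\,d\theta\le\Big(2-2\cos\frac\pi{d+2}\Big)^{1/2}\le\frac\pi{d+2}.
\]
Define $\Lambda(\xi)=\int\bar\Lambda(\xi e^{\mathrm i\theta})\rho_d(\theta)\,d\theta$. This is a real polynomial matrix of degree at most $d$, with $\Lambda(0)=0$ and $H_\infty$ norm at most $\beta$.

Fix $|\xi|=1$ and $\Delta\in\Ball$. Put $T_a=T_0(\xi)+T_1(\xi)\bar\Lambda(\xi e^{\mathrm i\theta})$ and $T_b=T_{\bar\Lambda}(\xi e^{\mathrm i\theta})$. Both have norm at most $\Gamma(1+\beta)$, and $\|T_a-T_b\|\le\Gamma(1+\beta)|1-e^{\mathrm i\theta}|$. Since $\|H_\Delta\|\le\Gamma^2$,
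\[
\|F(T_a,\Delta)-F(T_b,\Delta)\|\le\big(2\Gamma+2\Gamma^3(1+\beta)\big)\|T_a-T_b\|\le4\Gamma^4(1+\beta)^2|1-e^{\mathrm i\theta}| .
\]
Jensen's inequality applies by Step~1. Together with \eqref{symbol} it gives
\begin{equation}\label{rate}
F(T_\Lambda(\xi),\Delta)\ \succeq\ \int F(T_a,\Delta)\rho_d(\theta)\,d\theta\ \succeq\ \Big(\varepsilon-\frac{4\pi\Gamma^4(1+\beta)^2}{d+2}\Big)I .
\end{equation}
As $M_\kappa=0$, this is \eqref{FDI} for large $d$. Step~2 now gives ii).

Finally, suppose that \eqref{ctrl} itself is a solution. Then \eqref{margin} gives \eqref{symbol} for its own $\Lambda$, and \eqref{FDI} follows by continuity. By Steps 2 and 3, the solutions of the form \eqref{ctrl} are therefore exactly those satisfying \eqref{FDI}. They form a convex set by Step~1, and Step~2 yields each of them.
\end{proof}

Theorem~\ref{Main} gives no bound on $h$, and the size of \eqref{CS} grows quickly with $h$. The next result bounds $d$ and uses the convexity without sums of squares. We call the problem \emph{regular} if $CT_1(\xi)$ has full column rank on $|\xi|=1$. Since $M\succ0$ and $T_1(\xi)$ is injective, regularity is automatic when $\eta\le1$ and $L\ne0$.

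\begin{theorem}\label{Complexity}
Let \textup{(C1)--(C3)} hold, let $\eta\le1$, and let the problem be regular. Let the integer $\Gamma\geq 1$ satisfy \eqref{Gamma} and $\|(CT_1(\xi))^\dagger\|\le\Gamma$ on $|\xi|=1$. For $0<\varepsilon\le1$, put $d=\lceil228\,\Gamma^{10}/\varepsilon\rceil$.
\begin{itemize}
\item[a)] If some solution \eqref{general} has margin $\varepsilon$, then some controller \eqref{ctrl} with this $d$ is a solution with margin $\varepsilon/2$.
\item[b)] Suppose $A,B,E,C,L,M,K_0$ and $\varepsilon$ are rational and are given together with $\Gamma$. There is an algorithm that either returns a solution \eqref{ctrl} or correctly reports that no solution \eqref{general} has margin $\varepsilon$. Its running time is polynomial in the bit length of the input, in $\Gamma$ and in $1/\varepsilon$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Complexity}]
a) For $\Delta=0$, \eqref{symbol} gives $\|CT_0+CT_1\bar\Lambda\|\le1$ almost everywhere on the circle. Hence $\beta\le\Gamma(1+\Gamma^2)\le2\Gamma^3$. The loss in \eqref{rate} is then at most $36\pi\Gamma^{10}/(d+2)\le\varepsilon/2$.

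b) Let $\mu(\lambda)$ be the minimum, over $|\xi|=1$ and $\Delta\in\Ball$, of the least eigenvalue of $F(T_\Lambda(\xi),\Delta)$. If $\mu(\lambda)>0$, then \eqref{ctrl} is a solution. Put
\[
r_0=2m_w\Gamma^3+1,\qquad\mathcal K=\{\lambda:\ |\lambda|\le r_0,\ \mu(\lambda)\ge\varepsilon/4\}.
\]
For $|\lambda|\le r_0$ and $|\xi|\le1$ we have $\|\Lambda(\xi)\|\le d^{1/2}r_0$ and $\|\Lambda'(\xi)\|\le d^{3/2}r_0$. By \eqref{Gamma}, $F(T_\Lambda(\xi),\Delta)$ is therefore Lipschitz in $(\lambda,\xi)$ on this set, with a constant polynomial in $d$, $r_0$ and $\Gamma$. If a solution with margin $\varepsilon$ exists, part a) and Parseval's identity give a point with $\mu\ge\varepsilon/2$ and $|\lambda|\le\sqrt{m_w}\,\beta\le r_0-1$. In that case $\mathcal K$ contains a ball of known, inverse-polynomial radius.

Let $\lambda$ be rational with $|\lambda|\le r_0$. We show how to find, in polynomial time, a point $\xi$ of the unit circle, a matrix $\Delta\in\Ball$ and a vector $v\neq0$, all with rational real and imaginary parts, such that
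\begin{equation}\label{oracle}
f(\lambda):=v^*F(T_\Lambda(\xi),\Delta)v/|v|^2\le\mu(\lambda)+\varepsilon/8 .
\end{equation}
By the Lipschitz bound, restricting $\xi$ to a polynomial number of rational points of the circle raises the minimum by at most $\varepsilon/16$. Fix such a point and let $T=T_\Lambda(\xi)$.

For a complex vector $b$, let $[b]=(\operatorname{Re}b\ \ \operatorname{Im}b)$. As in the theory of the real stability radius \cite{Qiu}, $b=\Delta MTv$ holds for some $\Delta\in\Ball$ if and only if $[b]^\top[b]\preceq[MTv]^\top[MTv]$. So the minimum at $\xi$ equals the minimum of $|v-Lb|^2-|CTv|^2$ subject to
\[
|v|^2=1,\qquad[MTv]^\top[MTv]-[b]^\top[b]=\Upsilon^\top\Upsilon,\qquad\Upsilon\in\R^{2\times2}.
\]
These are four real quadratic equations. With a redundant ball constraint on $(v,b,\Upsilon)$ they make nine inequalities, so Lemma~\ref{QCQP} applies. With $\mathsf A=[MTv]$, the point it returns satisfies $[b]^\top[b]\preceq\mathsf A^\top\mathsf A+2\delta I$. It follows that the rational matrix
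\[
\Delta=[b]\,(\mathsf A^\top\mathsf A+2\delta I)^{-1}\mathsf A^\top
\]
lies in $\Ball$. Moreover, $[b]-\Delta\mathsf A=2\delta\,[b](\mathsf A^\top\mathsf A+2\delta I)^{-1}$, so $|b-\Delta MTv|\le2\sqrt\delta$. Also $\big||v|^2-1\big|\le\delta$. A tolerance $\delta$ with polynomially many bits thus brings $f(\lambda)$ within $\varepsilon/16$ of the minimum at $\xi$. The best grid point gives \eqref{oracle}.

Now run the central-cut ellipsoid method \cite[Theorem~3.2.1]{GLS} on $\mathcal K$. A centre $\lambda$ with $|\lambda|>r_0$ is cut off by the ball. At any other centre, compute $f$. If $f(\lambda)>\varepsilon/8$, then $\mu(\lambda)>0$ and we return $\lambda$. Otherwise keep $(\xi,\Delta,v)$ fixed. By Step~1, $f$ is a concave quadratic function, and $f\ge\mu\ge\varepsilon/4>f(\lambda)$ on $\mathcal K$. Hence
\[
\nabla f(\lambda)^\top(\lambda'-\lambda)>0\qquad\text{for all }\lambda'\in\mathcal K .
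\]
This is a rational cut, or a proof that $\mathcal K=\emptyset$ if the gradient vanishes. After polynomially many steps, the method has either returned a solution or enclosed $\mathcal K$ in an ellipsoid of smaller volume than the ball found above. In the second case no solution has margin $\varepsilon$.
\end{proof}

\begin{remark}\label{RemEta}
For a regular problem, $\eta=\|L\|\max_{|\xi|=1}\|MT_1(CT_1)^\dagger\|$, so the condition $\eta\le1$ can be checked before the synthesis. To interpret it, consider $H_\infty$ performance of level $\gamma$ with $\tilde D=0$ and $|z|\ge|\varphi|$, under the noise bound $WW^\top\preceq\sigma^2I$. Let $\sigma_+(\Psi)$ be the least nonzero singular value of $\Psi$. Then $\|L\|\le\gamma\sigma$, $|M\zeta|\le|G\zeta|/\sigma_+(\Psi)$ and $|C\zeta|\ge|G\zeta|$, so
\[
\eta\le\gamma\,\sigma/\sigma_+(\Psi).
\]
Thus Theorem~\ref{Main} is exact for every $\gamma\le\sigma_+(\Psi)/\sigma$. If $L\neq0$ and the problem is not regular, then $\eta=\infty$, and only parts a) and b) of that theorem apply. This is the case for the noisy numerical example of \cite{KJL}, which has two control inputs and a scalar $z$.
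\end{remark}

\section{Example}\label{SecEx}

We show that a common storage function can cost an arbitrarily large factor while $\eta\le1$. Let $p=m_w\ge1$ be arbitrary, and let $m=1$, $l=2$ and $B_w=I$. The nominal plant $\Theta_0$ is
\[
y_1(t)=-y_1(t-2)+u(t-1)+w_1(t),\qquad y_i(t)=w_i(t)\quad(i\ge2).
\]
Fix $0<\varrho<1$ and $\varsigma>0$. Let $M_0=\diag(\varsigma I,1)$, $z=M_0\varphi=\col(\varsigma\chi,u)$ and $s=\gamma^2|w|^2-|z|^2$.

Since $B_w=I$, any pair $(u,y)$ is a trajectory for a suitable disturbance. Take a record for which $\Psi$ has full row rank, for instance well separated pulses in each component. Choose the noise model \eqref{noise} with
\[
W_c=Y-\Theta_0\Psi,\qquad\Phi_s=\varrho^2I,\qquad-\Phi_{22}=\Psi^\dagger M_0^{-2}(\Psi^\dagger)^\top+I-\Psi^\dagger\Psi .
\]
All assumptions of \cite{KJL} hold. We get $G=I$, $\Theta_c=\Theta_0$, $L_0=\varrho I$ and $M=C=M_0$. The consistent plants are
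\[
y=\Theta_0\varphi+e,\qquad e=\varrho\Delta z+w,\qquad\Delta\in\Ball,
\]
and $\eta=\gamma\varrho$.

\emph{A common storage matrix forces $\gamma>1/(1-\varrho)$.} Suppose an LTI controller of any finite order has one. Drive the nominal closed loop, which is stable, with $e_1=(1,1,-1,-1,\dots)$ and $e_i=0$ for $i\geq2$. In the periodic response every signal changes sign after two steps. Hence $y_1(t)+y_1(t-2)=0$ and $u(t-1)=-e_1(t)$, so $|z(t)|\ge1=|e(t)|$. Step $t$ of this response is also a step of the plant $\Delta=e(t)z(t)^\top/|z(t)|^2\in\Ball$, with $w(t)=(1-\varrho)e(t)$. Summing \eqref{storage} over a period gives $\gamma^2(1-\varrho)^2>1$.

\emph{Every $\gamma>1$ is achievable for small $\varsigma$.} Take $u(t)=a\,y_1(t-1)$ with $0<a<1$, and put $b=(2-a)/a$. In the limit $\varsigma=0$, the only feedback loop is
\[
y_1(t)=a\vartheta\,y_1(t-1)-(1-a)y_1(t-2)+w_1(t),\qquad|\vartheta|\le\varrho .
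\]
It is stable because $a|\vartheta|<2-a$. At frequency $\omega$, the inverse squared gain from $w_1$ to $u$ is
\[
(b\cos\omega-\vartheta)^2+\sin^2\omega\ \ge\ 1-\frac{\varrho^2}{b^2-1}.
\]
For small $a$, the worst-case $H_\infty$ norm is therefore below any given $\gamma>1$. The closed-loop matrices are continuous in $(\Delta,\varsigma)$ and $\Ball$ is compact, so stability and this bound persist for small $\varsigma>0$.

Now take $1<\gamma\le1/\varrho$ and such a $\varsigma$. Then $\eta\le1$, and by Theorem~\ref{Main}c the LMI \eqref{CS} is feasible at some level, for every stabilizing $K_0$. For instance, $\varrho=0.9$ and $a=1/2$ allow $\gamma=1.06$, with $\eta=0.954$, whereas a common storage matrix requires $\gamma>10$. The ratio of the two levels is unbounded as $\varrho\to1$.

\section{CONCLUSIONS}
We have given a synthesis method for dissipativity of AR systems that needs neither a common storage function nor assumptions on the data beyond necessary ones. It covers the common-storage condition of \cite{KJL} at every noise level. When the noise-to-signal index is at most one, the problem is convex, the method is exact among all linear causal controllers, and time variation brings no benefit. Exactness for a larger index, and the corresponding question for $H_2$ performance, are not settled here.

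\end{document}
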